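# Using Bounded Responses to Measure How Hard a Strategy Is to Exploit

Claude

*Autonomous unpublished manuscript*

## Abstract

In an extensive-form game, exploitability reports what a strategy loses to an opponent who knows it perfectly. Davis, Burch, and Bowling (2014) asked what it loses to an opponent who must learn, and how that loss can be minimized. We answer both questions for all tabular learners at once. Up to an error $\varepsilon$ and a change of budget, the most that any such learner can win after $k$ hands equals the value of a best response within an explicit polytope. The change of budget does not depend on the number of information sets. With $A$ actions and $H$ decisions per hand, it multiplies $k$ by about $A^H$. For learners that train in $r$ rounds, it can instead replace $k$ by $(2kAH/\varepsilon)^{r+o(r)}$, which is polynomial in the horizon. Consequently, one Monte Carlo response matches all of these learners, and one linear program finds a strategy that is hardest to exploit, up to the same change of budget. Both rates are essentially optimal: lowering either leading exponent makes the optimization NP-hard.

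## Introduction

Extensive-form games describe sequential decisions made with hidden information. In the two-player zero-sum case, a strategy is usually judged by its exploitability, which is its loss against a best response. An actual opponent must discover that response from a limited amount of play. Two equally exploitable strategies can therefore fare very differently.

Davis, Burch, and Bowling (2014) proposed measuring this difference with response functions of varying strength. Their algorithm CFR-$f$ optimizes against pretty-good responses, which are best responses within a fixed set. The opponents that motivated them, however, were Monte Carlo learners such as UCT (Kocsis and Szepesvári 2006), for which they had experiments but no guarantee. They also left open which response functions suffice to describe how hard a strategy is to exploit.

In this paper, we show that Monte Carlo learners and pretty-good responses measure the same thing. Let $G_{k,r}(\sigma)$ be the most that any tabular learner can win from $\sigma$ after $k$ hands played in $r$ rounds. We define a pretty-good response whose value $\Phi_{k,r}$ satisfies

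$$G_{k,r}(\sigma)\le\Phi_{k,r}(\sigma)\le G_{n,1}(\sigma)+\varepsilon$$

for every strategy in every game, with $n$ independent of the number of information sets (Theorem 5). Since $\Phi_{k,r}$ is convex, it can be minimized efficiently. The same inequality gives a guarantee for CFR-UCT (Theorem 6). We then prove that neither leading exponent in our bound on $n$ can be lowered (Theorem 7).

The main technical step is Theorem 4. Its learner competes with responses that make lines of play up to $D$ times more likely than a default strategy does. Its cost is nearly linear in $D$ and polynomial in the horizon, and does not depend on the number of states or actions.

## Background

We consider finite two-player zero-sum **extensive-form games** with perfect recall. The **defender** fixes a strategy $\sigma$ and the **responder** chooses a strategy $y$. The responder's expected utility is $u(\sigma,y)$, scaled so that terminal utilities lie in $[0,1]$. One play of the game is a **hand**.

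Information sets below belong to the responder. A **sequence** $q$ is either $\varnothing$ or a pair $(I,a)$ of an information set and an action. Each information set is the **child** of exactly one sequence, so the information sets form a forest. The **depth** of $I$, which is also the **length** of $(I,a)$, counts the responder's decisions up to and including $I$. All depths are at most $H$.

Let $y[q]$ be the product of $y$'s action probabilities along $q$, and let $y[I]=y[q]$ when $I$ is a child of $q$. The vector $(y[q])_q$ is the **sequence form** of $y$. Each player's sequence forms make up a polytope with a linear-size description, and $u$ is bilinear in them (von Stengel 1996). We always average strategies in sequence form.

Given $\sigma$, let $p(I)$ be the probability of reaching $I$ when the responder plays toward it. Put $p((I,a))=p(I)$ and $p(\varnothing)=1$. A hand of $y$ visits $I$ with probability $y[I]p(I)$, and

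$$\sum_{I\text{ child of }q}p(I)\le p(q),\qquad \sum_I y[I]p(I)\le H.\tag{1}$$

After $q$, the responder sees a child of $q$ or a terminal utility, with a law that does not depend on $y$.

The responder starts from a **default strategy** $\rho$ with $\rho(a|I)\ge 1/A$ everywhere. The main example is uniform play with at most $A$ actions. The **width** of the game is $W=\max_q 1/\rho[q]\le A^H$. Chance outcomes and the defender's actions do not contribute to it.

A response function $f$ is **pretty-good** if $u(\sigma,f(\sigma))\ge u(\sigma,f(\sigma'))$ for all $\sigma,\sigma'$. A randomized response is **expected $\delta$-pretty-good** if this holds in expectation up to $\delta$. In **CFR-$f$**, the defender chooses $\sigma^t$ by counterfactual regret minimization (Zinkevich et al. 2007) and the responder plays $f(\sigma^t)$. This generalizes CFR-BR (Johanson et al. 2012). After $T$ iterations the defender's average regret is at most some $\mathrm{Reg}_T=O(1/\sqrt T)$, whatever the responder does.

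## Using Learners to Evaluate Strategies

Approximate responses are a common way to evaluate large strategies (Lisý and Bowling 2017; Timbers et al. 2022). If one of them fails to exploit a strategy, however, a different learner with the same budget might still succeed.

Work on optimizing against limited opponents usually fixes the opponent's rule. Examples include limited surveillance (An et al. 2012), best response to observed frequencies (Muthukumar and Sahai 2019), and limited lookahead (Kroer and Sandholm 2020). Milec et al. (2021) proved that optimizing against a logit response is NP-hard in zero-sum extensive-form games, and studied CFR-$f$ as a heuristic for it. Assos, Dagan, and Daskalakis (2024) and Su and Vlatakis-Gkaragkounis (2026) steer a known learner over time in a matrix game. We instead fix a static strategy and take the best learner for it.

**Definition 1.** *A **learner** plays hands against $\sigma$. At each decision it is told the name of the information set and a list of the actions with their default probabilities. Names are assigned in order of first visit. Each information set lists its actions in an independent, uniformly random order, fixed across hands. The learner sees the utility of each hand. It outputs a strategy that agrees with $\rho$ at every information set it has not visited.*

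The last condition is what we mean by tabular. When $\rho$ is uniform it costs nothing, because the random order makes any rule uniform at an unvisited information set. A learner may use unlimited computation, and it may be designed for the particular game and the particular $\sigma$. The random orders prevent it from simply having the answer built in.

**Definition 2.** *A **$(k,r)$-learner** plays at most $k$ hands, divided in advance into at most $r$ consecutive rounds. Conditional on the earlier rounds, each hand of a round, taken alone, must be distributed as a hand of some strategy that agrees with $\rho$ outside the information sets visited in earlier rounds. For $r=\infty$ there is no such requirement. The **learnable gain** $G_{k,r}(\sigma)$ is the supremum of $E\,u(\sigma,L(\sigma))$ over $(k,r)$-learners $L$.*

Rounds count how often a learner can bias its play toward what it has learned. A batch learner that starts from $\rho$ and updates its table $r$ times has $r$ rounds. Hands within a round may be correlated, so a learner can replay earlier random choices. In a one-round learner, every individual hand is distributed as default play. UCT with $k$ iterations and uniform play outside its tree is a $(k,\infty)$-learner.

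To illustrate, we adapt an example from Davis, Burch, and Bowling. The responder chooses $H$ bits. The defender secretly decides whether she wins when her first bit is zero, or only when all her bits are zero. Both choices are equilibrium strategies. The first has $G_{1,1}=1$, while the second has $G_{k,\infty}\le(k+1)2^{-H}$.

## Bounded Responses

A learner can change only a limited number of decisions, and it can favor a line of play only by a limited factor. Both limits have convex descriptions. Let $d_I(y)$ be the total variation distance between $y(\cdot|I)$ and $\rho(\cdot|I)$, and let $\mathrm{KL}_I(y)$ be the relative entropy of the first with respect to the second.

**Definition 3.** *The **size** of $y$ is*

$$\|y\|=\sum_I y[I]\,d_I(y)=\frac12\sum_{I,a}\bigl|\,y[(I,a)]-y[I]\rho(a|I)\,\bigr|.$$

*For $s,D\ge1$, the set of **bounded responses** is the polytope*

$$Y(s,D)=\{y:\ \|y\|\le s,\ \ y[q]\le D\rho[q]\text{ for all }q\}.$$

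*Let $Y_{k,r}=Y\bigl(kH,\min\{W,(1+kAH)^r\}\bigr)$ and $\Phi_{k,r}(\sigma)=\max_{y\in Y_{k,r}}u(\sigma,y)$.*

The set $Y_{k,r}$ does not depend on $\sigma$. Hence $\Phi_{k,r}$ is convex, and a maximizer is a pretty-good response. We first show that no learner leaves this set on average. Growth of the form $k^r$ also underlies lower bounds for batched reinforcement learning (Zhang et al. 2022).

**Theorem 1.** *Against any $\sigma$, the mean output of a $(k,r)$-learner lies in $Y_{k,r}$.*

*Proof.* The learner visits at most $kH$ information sets, so every output has size at most $kH$. Size is convex, so the mean does too. The bound $y[q]\le W\rho[q]$ always holds.

Now let $r$ be finite. For a set $S$ of information sets, put

$$\Lambda_S(q)=1+A\sum_{J\text{ on the path of }q}\frac{\mathbf 1[J\in S]}{\rho[J]}.$$

If $y$ agrees with $\rho$ outside $S$, then $y[q]\le\Lambda_S(q)\rho[q]$. Indeed, $y[q]/\rho[q]=1$ if the path avoids $S$. Otherwise this ratio is at most $A/\rho[J]$, where $J$ is the last member of $S$ on the path.

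Let $S_i$ be the set visited in the first $i$ rounds, and let $D_i=\max_q E\Lambda_{S_i}(q)$, so that $D_0=1$. Each hand in the first $i$ rounds visits $J$ with probability at most $D_{i-1}\rho[J]$. Thus $\Pr[J\in S_i]\le kD_{i-1}\rho[J]$, and

$$D_i\le 1+kAH\,D_{i-1}\le(1+kAH)^i.$$

The output agrees with $\rho$ outside $S_r$, so $E\,y[q]\le D_r\rho[q]$. □

For the converse, we need a learner that competes with every bounded response. Our first construction combines importance sampling (Kearns, Mansour, and Ng 1999) with a standard PAC-Bayesian argument (Catoni 2007). Throughout, $0<\varepsilon<1$.

**Lemma 1.** *Let $\mu$ be a distribution on finitely many responder strategies, and let $n\ge4WK/\varepsilon^2$. Play $n$ independent hands of $\rho$, with final sequences $q_t$ and utilities $u_t$, and set*

$$\hat u(y)=\frac1n\sum_t u_t\frac{y[q_t]}{\rho[q_t]},\qquad \lambda=\frac{\varepsilon n}{2W},\qquad \nu(y)\propto\mu(y)e^{\lambda\hat u(y)}.$$

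*Then $E\,u(\sigma,\nu)\ge u(\sigma,\nu^*)-\varepsilon$ for every $\nu^*$ with $\mathrm{KL}(\nu^*\|\mu)\le K$.*

*Proof.* Write $u(y)=u(\sigma,y)$. Each summand $X$ of $\hat u(y)$ lies in $[0,W]$, has mean $u(y)$, and satisfies $EX^2\le W$. Since $e^x\le1+x+x^2$ on $[0,1]$, we get $Ee^{\lambda(\hat u(y)-u(y))}\le e^{\lambda\varepsilon/2}$.

The variational formula for relative entropy gives

$$\lambda\bigl(\hat u(\nu)-u(\nu)\bigr)-\mathrm{KL}(\nu\|\mu)\le\ln E_{y\sim\mu}e^{\lambda(\hat u(y)-u(y))}.$$

It also shows that $\nu$ maximizes $\hat u(\cdot)-\mathrm{KL}(\cdot\|\mu)/\lambda$. Taking expectations and using Jensen's inequality,

$$E\,u(\nu)\ge E\left[\hat u(\nu)-\frac{\mathrm{KL}(\nu\|\mu)}{\lambda}\right]-\frac\varepsilon2\ge u(\nu^*)-\frac K\lambda-\frac\varepsilon2\ge u(\nu^*)-\varepsilon.\qquad\square$$

**Theorem 2.** *A one-round learner using $\lceil4Ws(1+\ln A)/\varepsilon^2\rceil$ hands earns at least $\max_{y\in Y(s,W)}u(\sigma,y)-\varepsilon$ in expectation against every $\sigma$.*

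*Proof.* Let $\mu$ draw a pure strategy by sampling independently from $\rho$ at every information set. Given $y$, let $\nu^*$ draw from the top down, using $y$ at information sets consistent with the actions already drawn and $\rho$ elsewhere. Then $\nu^*$ has mean $y$, and the chain rule gives $\mathrm{KL}(\nu^*\|\mu)=\sum_Iy[I]\,\mathrm{KL}_I(y)$.

In $\mathrm{KL}_I(y)$, actions with $y_a\le\rho_a$ contribute at most zero. Any other action contributes

$$(y_a-\rho_a)\ln\frac{y_a}{\rho_a}+\rho_a\ln\frac{y_a}{\rho_a}\le(y_a-\rho_a)(\ln A+1).$$

So Lemma 1 applies with $K=s(1+\ln A)$.

Under $\nu$, actions at unvisited information sets remain independent draws from $\rho$. The learner therefore samples from $\nu$ on the visited tree, by dynamic programming, and plays $\rho$ elsewhere. □

Combined with an Occam argument (Blumer et al. 1987), the same lemma says something about responders that are not tabular, such as those using neural networks.

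**Theorem 3.** *Let $L$ be any procedure that plays $k$ hands and outputs a strategy, and let $Z$ be the set of terminal histories. There is an expected $\varepsilon$-pretty-good response that uses $\lceil4Wk\ln|Z|/\varepsilon^2\rceil$ hands and earns at most $\varepsilon$ less than $L$ against every $\sigma$.*

*Proof.* Given $L$'s random bits, the probability of a list of $k$ terminal histories is a product of two factors. One depends only on those bits, and the other only on $\sigma$ and chance. So the mean output of $L$, conditional on the list, does not depend on $\sigma$.

These conditional means form a set $\mathcal Q$ of at most $|Z|^k$ strategies, and $L$ earns at most $\max_{y\in\mathcal Q}u(\sigma,y)$. Apply Lemma 1 with $\mu$ uniform on $\mathcal Q$, and output a draw from $\nu$. This response always lies in $\mathcal Q$, and it comes within $\varepsilon$ of that maximum in expectation. □

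## Spliced Responses

The width can be exponential in $H$. The cost of sparse sampling (Kearns, Mansour, and Ng 2002) is exponential too, as is that of agnostic policy search in general (Jia et al. 2023). We now replace $W$ by almost exactly $D$.

The idea is to draw many random strategies in advance and imitate $y$ by switching among them. A switch at every decision would again cost exponentially in $H$. We therefore switch only when $p$ has dropped by a fixed factor, much as in a heavy-path decomposition (Sleator and Tarjan 1983).

**Definition 4.** *Let $0<\gamma<1/2$ and $0<\tau\le1$. A **corridor system** is a set $C$ of **covered** information sets, closed under taking ancestors and partitioned into connected subtrees called **corridors**. The top of a corridor is its **head**. We require:*

- *(C1) If $p(I)\ge\tau$ then $I\in C$, and if $I\in C$ then $p(I)\ge\tau/4$.*
- *(C2) If $I$ is in the corridor with head $J$, then $p(I)\ge(1-\gamma)p(J)$.*
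- *(C3) Every path meets at most $R$ corridors.*

The covered sequences are $\varnothing$ and the pairs $(I,a)$ with $I\in C$. By (1) and (C2), a sequence $(I,a)$ has at most one child in the corridor of $I$.

A **tape** is a pure strategy drawn independently from $\rho$ at every information set. Take independent tapes $t_1,t_2,\ldots$, and let $\mathcal J$ be the set of tuples $\mathbf j\in\{1,2,\ldots\}^R$ with $\prod_i j_i\le M$. The strategy $\pi_{\mathbf j}$ follows tape $t_{j_i}$ in the $i$th corridor of a hand, and plays $\rho$ outside $C$.

Let $\mathcal T$ be the set of covered sequences $q$ with $\pi_{\mathbf j}[q]=1$ for some $\mathbf j\in\mathcal J$. A **splice** is a strategy $\pi$ that is pure on $C$, equals $\rho$ outside $C$, and has $q\in\mathcal T$ for every covered $q$ with $\pi[q]=1$. By (1) and (C1), a splice has at most $1+4H/\tau\le5H/\tau$ such sequences. In particular,

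$$|\mathcal T|\le N:=5H|\mathcal J|/\tau.\tag{2}$$

To choose a tape in each corridor we use a known tool from channel simulation (Harsha et al. 2010). The form below is due to Li and El Gamal (2018) and Li and Anantharam (2021).

**Lemma 2.** *Let $P,Q$ be distributions on a finite set with $Q>0$, and let $g=P/Q$. Given independent samples $x_1,x_2,\ldots$ from $Q$, extra randomness can be used to select an index $j$ with $x_j\sim P$ and $E[j\mid x_j]\le1+g(x_j)$.*

*Proof.* Let $\Gamma_1<\Gamma_2<\cdots$ be a unit-rate Poisson process, and choose $j$ to minimize $\Gamma_j/g(x_j)$. The arrivals of the different values $x$ form independent Poisson processes. After times are divided by $g(x)$, their rates are $P(x)$. So the winning value has law $P$, and the minimum $\xi$ is an independent exponential variable of mean one.

Given the winner $x$ and $\xi$, the process of each other value is only conditioned to be empty on an initial interval. The expected number of arrivals before $\Gamma_j=\xi g(x)$ is therefore at most $\xi g(x)$. □

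**Lemma 3.** *Fix a corridor system and $0<\theta<1$, and let $M=\theta^{-1}2^{R+1/\theta}D^{1+2\gamma/\theta}$. For every $y\in Y(s,D)$, with the expectation taken over the tapes,*

$$E\max_{\text{splices }\pi}u(\sigma,\pi)\ge u(\sigma,y)-\tau s-2\theta.$$

*Proof.* Let $y'$ equal $y$ on $C$ and $\rho$ elsewhere. Couple hands of $y$ and $y'$ maximally at each decision. They diverge with probability at most $\sum_{I\notin C}y[I]p(I)d_I(y)\le\tau s$. It therefore suffices to compete with $y'$ up to $2\theta$.

*Imitating $y'$.* A **plan** for a corridor starts at its head and chooses an action. If that action has a child in the corridor, the plan moves there and continues. Otherwise it ends. Each tape yields a plan, with law $Q$ determined by $\rho$. Choosing the actions by $y$ instead gives a law $P$.

Apply Lemma 2 independently in each corridor. Let $\pi^*$ follow the selected tape in each corridor and play $\rho$ outside $C$. A path meets each corridor in an initial segment of a plan, so $E\pi^*[q]=y'[q]$ for every $q$. Averaged over the tapes and selections, a hand of $\pi^*$ is thus a hand of $y'$.

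Consider one such hand. For the $i$th corridor that it meets, let $j_i$ be the selected index and let $g_i$ be the ratio $P/Q$ of the selected plan. Each $g_i$ is a product of factors $y(a|I)/\rho(a|I)$. The hand may leave a corridor before its plan is finished. Let $U$ be the product of these factors over all planned decisions that were played, and $V$ the product over those left unplayed. Then

$$\prod_i j_i=U\,V\,X,\qquad X=\prod_i\frac{j_i}{g_i}.$$

*Bounding $U$.* We have $U=y[q]/\rho[q]\le D$, where $q$ is the hand's last covered sequence.

*Bounding $V$.* Let $I$ lie in the corridor with head $J$. With probability $y[I]p(J)$, the hand enters this corridor and the plan passes through $I$. With probability $y[I]p(I)$, the hand actually visits $I$. Neither event depends on the planned action at $I$. By (C2), $p(J)-p(I)\le2\gamma p(I)$, and so

$$E\ln V\le2\gamma\sum_{I\in C}y[I]p(I)\,\mathrm{KL}_I(y)=2\gamma\,E\ln U\le2\gamma\ln D.$$

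Given the played hand, the unplayed ends of the plans are independent and drawn according to $y$. Hence $E[1/V]\le1$, and

$$E\ln(1+V)=E\ln V+E\ln(1+1/V)\le\ln(2D^{2\gamma}).$$

By Markov's inequality, $V\le(2D^{2\gamma})^{1/\theta}$ except with probability $\theta$.

*Bounding $X$.* The selection in a corridor is independent of the play and selections that lead to it. Given those, Lemma 2 yields $E[j_i/g_i]\le E[1+1/g_i]\le2$. The partial products of $j_i/(2g_i)$ thus form a nonnegative supermartingale with at most $R$ steps. So $EX\le2^R$, and $X\le2^R/\theta$ except with probability $\theta$.

It follows that $\prod_i j_i\le M$ with probability at least $1-2\theta$. In that event, padding $(j_i)$ with ones gives a tuple in $\mathcal J$, so every covered sequence of the hand lies in $\mathcal T$.

Finally, turn $\pi^*$ into a splice from the top down, replacing any covered action that would leave $\mathcal T$ by one that stays in it. This is possible because every covered child of a sequence in $\mathcal T$ has an action in $\mathcal T$. The change affects the hand with probability at most $2\theta$. □

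It remains to find a good splice without knowing $p$, and to do so in one round.

**Theorem 4.** *For $s,D\ge1$ and $0<\beta\le1$, there is a one-round learner that uses at most*

$$H^4\,D^{1+\beta}\,(2s/\varepsilon)^{O(\log(2/\beta)/(\beta\varepsilon))}$$

*hands and earns at least $\max_{y\in Y(s,D)}u(\sigma,y)-\varepsilon$ in expectation, against every $\sigma$ in every game of depth at most $H$. The implied constant is absolute.*

*Proof.* Set

$$\theta=\frac\varepsilon6,\quad b=\frac\beta7,\quad\tau=\frac\theta s,\quad\gamma=\frac{b\theta}2,\quad\zeta=\frac{\gamma\tau}8,\quad R=\Bigl\lceil1+\frac2\gamma\ln\frac2\tau\Bigr\rceil.$$

Take $M$ from Lemma 3 and $N$ from (2). Let $m_0=\lceil2H^2\zeta^{-2}\ln(6N/\theta)\rceil$ and $m=\lceil8m_0/\tau\rceil$.

*Corridors from estimates.* Suppose $\hat p\le1$ is nonincreasing along paths. Cover $I$ if $\hat p(I)\ge\tau/2$. A covered $I$ joins the corridor of the preceding information set, with head $J$, if $\hat p(I)\ge(1-\gamma/2)\hat p(J)$. Otherwise, or if $I$ has depth one, it becomes a head.

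This rule always satisfies (C3). If $|\hat p-p|\le\zeta$ everywhere, it satisfies (C1). It then satisfies (C2) as well, because $(\gamma/2)\hat p(J)\ge2\zeta$ gives

$$p(I)\ge(1-\gamma/2)\hat p(J)-\zeta\ge(1-\gamma)\hat p(J)+\zeta\ge(1-\gamma)p(J).$$

*The learner.* Tape entries are drawn when first needed. There are stages $h=0,\ldots,H$. In stage $h$, for each $\mathbf j\in\mathcal J$, the learner plays $m$ hands that follow $\pi_{\mathbf j}$ for $h$ decisions and $\rho$ afterwards.

After stage $h<H$, it considers each $q\in\mathcal T$ of length $h$. For each child $I$ of $q$, it sets $\hat p(I)$ to $\hat p(q)$ times the frequency of $I$ among the first $m_0$ hands of that stage that contain $q$. Here $\hat p(\varnothing)=1$, and the frequency is taken to be zero if there are fewer than $m_0$ such hands. These estimates determine the corridors and $\mathcal T$ to depth $h+1$, which is all that the next stage needs.

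For $q\in\mathcal T$, take the first $\mathbf j$ with $\pi_{\mathbf j}[q]=1$. Let $w(q)$ be the expectation, under $\pi_{\mathbf j}$, of the utility times the indicator that $q$ is the hand's last covered sequence. This expectation is the same for every splice that plays $q$. Hence every splice satisfies

$$u(\sigma,\pi)=\sum_{q\in\mathcal T}\pi[q]\,w(q).$$

The learner estimates $w(q)$ from the $m$ hands of $\pi_{\mathbf j}$ in stage $H$, and finds the best estimated splice by backward induction. Every covered information set that this splice reaches has been visited. The learner outputs the splice on those sets and $\rho$ elsewhere.

*It has one round.* Give each hand its own deal, which fixes all moves of chance and the defender. Also give it a private tape for the actions it draws from $\rho$.

By induction on $d$, the first $d$ information sets of every hand, and all estimates at depths up to $d$, are functions of the deals and of the shared and private tape entries at depths less than $d$. The same is true of the location from which a hand reads its $d$th action. That location has depth $d$. Given the deals and all shallower entries, the action therefore has law $\rho(\cdot|I)$. So each hand, taken alone, is a hand of $\rho$ against $\sigma$.

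*Its utility.* For each sequence $q$ with $p(q)>0$ and length $h<H$, draw in advance an independent stack of samples of what follows $q$. Hands of stage $h$ that contain $q$ take their next step from this stack, in order. All other steps use fresh randomness. This does not change the law of the run.

Call $q$ **bad** if, in the first $m_0$ entries of its stack, the frequency of some child $I$ differs from $p(I)/p(q)$ by more than $\zeta/H$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) says that an empirical distribution function from $m_0$ samples has uniform error above $t$ with probability at most $2e^{-2m_0t^2}$. Taking $t=\zeta/(2H)$, we find that $q$ is bad with probability at most

$$\eta:=2\exp\bigl(-m_0\zeta^2/(2H^2)\bigr)\le\theta/(3N).$$

Define $\tilde p$ on the whole game by multiplying stack frequencies along paths, but using the true ratios at bad sequences. Put $\tilde p=0$ where $p=0$. Then $|\tilde p-p|\le\zeta$ everywhere. So $\tilde p$ defines a corridor system that is independent of the tapes, and Lemma 3 applies to it.

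Consider the ideal run that uses this system, and its set $\mathcal T$. Three things can go wrong at a sequence $q\in\mathcal T$.

1. The sequence $q$ is bad. Membership of $q$ in $\mathcal T$ depends only on the tapes and the stacks of its proper prefixes. So this has conditional probability at most $\eta$.
2. Fewer than $m_0$ hands of its stage contain $q$. Given the tapes and stacks, some $m$ hands contain it independently, each with probability at least $\tau/4$. A Chernoff bound gives probability at most $e^{-m_0/4}\le\eta$.
3. The estimate of $w(q)$ has error above $\theta\tau/(5H)$. Hoeffding's inequality gives probability at most $\eta$.

By (2), the total failure probability is at most $3N\eta\le\theta$. Without a failure, the real and ideal runs coincide, by induction on the stages. Every splice is then evaluated to within $\theta$, so the output is within $2\theta$ of the best splice. Together with Lemma 3, the expected loss is at most $(\tau s+2\theta)+2\theta+\theta=\varepsilon$.

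*Its cost.* We have

$$|\mathcal J|\le\sum_{\mathbf j\in\{1,2,\ldots\}^R}\Bigl(\frac{M}{\prod_i j_i}\Bigr)^{1+b}\le M^{1+b}(1+1/b)^R.$$

Since $\ln|\mathcal J|\le|\mathcal J|^b/b$, the number of hands satisfies

$$(H+1)m|\mathcal J|\le H^4|\mathcal J|^{1+b}\bigl(2s/(b\varepsilon)\bigr)^{O(1)}.$$

As $M=\theta^{-1}2^{R+1/\theta}D^{1+b}$, the exponent of $D$ is $(1+b)^3\le1+\beta$. Substituting $R=O(\log(2s/\varepsilon)/(\beta\varepsilon))$ bounds the remaining factors as claimed. □

## Strategies That Are Hard to Exploit

We can now state the characterization. Let $\kappa=2kAH/\varepsilon$. For a sufficiently large absolute constant $c_0$, define

$$n(k,r)=\Bigl\lceil\min\Bigl\{\frac{4kHW(1+\ln A)}{\varepsilon^2},\ \ \kappa^{\,r+c_0\varepsilon^{-1}\sqrt r\ln(2r)}\Bigr\}\Bigr\rceil,$$

where the second term is omitted for $r=\infty$.

**Theorem 5.** *There is an $(n(k,r),1)$-learner $L^*$, depending only on $k,r,A,H,W,\varepsilon$, such that for every game with these parameters and every $\sigma$,*

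$$G_{k,r}(\sigma)\ \le\ \Phi_{k,r}(\sigma)\ \le\ E\,u(\sigma,L^*(\sigma))+\varepsilon\ \le\ G_{n(k,r),1}(\sigma)+\varepsilon.$$

*Proof.* The first inequality follows from Theorem 1. For the second, take the cheaper of two learners: that of Theorem 2 with $s=kH$, and that of Theorem 4 with $s=kH$, $D=(1+kAH)^r\le\kappa^r$ and $\beta=r^{-1/2}$. The third inequality holds by definition. □

One family of Monte Carlo responses therefore suffices for evaluation. If $L^*$ earns little from $\sigma$, then so does every $(k,r)$-learner, including one designed for $\sigma$. Running $L^*$ needs only sampled hands, so this test does not require traversing the game.

The theorem also lets us optimize. Let $G^*=\inf_\sigma G_{n(k,r),1}(\sigma)$. This benchmark gives the opponent more hands, but only one round.

**Theorem 6.** *For an explicitly given game and default strategy with rational data:*

1. *A strategy $\hat\sigma$ with $G_{k,r}(\hat\sigma)\le G^*+\varepsilon$ can be computed in polynomial time.*
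2. *If $f$ is a best response within $Y_{k,r}$, the average strategy $\bar\sigma$ of CFR-$f$ satisfies $G_{k,r}(\bar\sigma)\le G^*+\varepsilon+\mathrm{Reg}_T$.*
3. *If CFR-$f$ uses independent runs of any $(k,r)$-learner $L$ as its response, then*
$$\frac1T\sum_{t=1}^T E\,u(\sigma^t,L(\sigma^t))\le G^*+\varepsilon+\mathrm{Reg}_T.$$

*Proof.* With one extra variable for each absolute value, $Y_{k,r}$ has a linear description of polynomial size. Dualizing the inner maximum turns $\min_\sigma\Phi_{k,r}(\sigma)$ into a linear program. By Theorem 5, its solution satisfies $G_{k,r}(\hat\sigma)\le\Phi_{k,r}(\hat\sigma)\le G^*+\varepsilon$.

For the other parts, let $y^t$ be the response on iteration $t$. Its mean lies in $Y_{k,r}$, by definition in part 2 and by Theorem 1 in part 3. Hence

$$\frac1T\sum_tE\,u(\sigma^t,y^t)\le\frac1T\sum_tu(\hat\sigma,Ey^t)+\mathrm{Reg}_T\le\Phi_{k,r}(\hat\sigma)+\mathrm{Reg}_T.$$

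This proves part 3. In part 2, the left side equals $\frac1T\sum_t\Phi_{k,r}(\sigma^t)$. By convexity, this is at least $\Phi_{k,r}(\bar\sigma)\ge G_{k,r}(\bar\sigma)$. □

Part 3 applies to a random iterate of CFR-UCT. The linear program can also constrain several budgets at once and cap ordinary exploitability, since all these constraints are convex.

At most scales, the change of budget costs little. Take $r=\infty$ and $K=\lceil4HW(1+\ln A)/\varepsilon^2\rceil$. The optimum $\inf_\sigma G_{k,\infty}(\sigma)$ is nondecreasing in $k$ and lies in $[0,1]$. Along $k=1,K,K^2,\ldots$, it can therefore rise by more than $\varepsilon$ fewer than $1/\varepsilon$ times. At every other budget in this list, $\hat\sigma$ is within $2\varepsilon$ of optimal for that same budget.

## Hardness Results

We now show that the factor $W$ and the exponent $r$ are both necessary. This remains true if the benchmark allows fully adaptive learners and the permitted error is almost the entire range of utilities.

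**Theorem 7.** *Fix $r\ge2$, a rational $\varepsilon\in(0,1/3)$, and $\delta\in(0,1)$. In polynomial time, a 3-CNF formula can be converted into a game with $A=2$ and uniform default, together with budgets $k$ and $n\ge\max\{\kappa^{r-\delta},W^{1-\delta}\}$, such that:*

1. *If the formula is satisfiable, some $\sigma$ has $G_{n,\infty}(\sigma)\le\varepsilon$.*
2. *From any $\sigma$ with $G_{k,r}(\sigma)<1-\varepsilon$, a satisfying assignment can be read off in polynomial time.*

*Proof.* Let the formula have $m$ clauses, with every variable occurring. By repeating clauses we may assume $m$ is large. Let $B=2^\ell$ be the least power of two that is at least $m^\alpha$, for an integer constant $\alpha$ chosen below.

*The game.* The responder chooses one of $V\le6m$ binary strings of a fixed length, bit by bit. Each string $v$ names a variable, and every variable is named. Chance picks a uniformly random clause containing that variable. The defender sees only the clause, and chooses an assignment to its variables that satisfies it. The **color** $c\in\{0,1\}$ is the value he gives the named variable.

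The responder sees none of this. She then plays $r$ blocks. In block $i$ she chooses $x_i\in\{0,1\}^\ell$ bit by bit, which brings her to a **guess point**, where she chooses one more bit. The guess is right if it equals $c\cdot\mathbf 1[x_i\ne0]$. Her utility is

$$\Bigl(1-\frac\varepsilon2\Bigr)\mathbf 1[x_1=\cdots=x_r=0]+\frac\varepsilon2\sum_{i=1}^r2^{-i}\,\mathbf 1[\text{guess }i\text{ is right}].$$

We call the first term the jackpot. The utility reveals which guesses were right. Set

$$k=r\lceil3mVB\ln(4rB/\varepsilon)\rceil,\qquad n=\lfloor\varepsilon B^r/2\rfloor-1.$$

Then $\kappa=O(m^2B\log^2B)$, $W=V(2B)^r=O(mB^r)$ and $n=\Omega(B^r)$. A large enough $\alpha$ gives the stated bounds on $n$. The game has polynomial size.

*Part 1.* Let $\sigma$ follow a satisfying assignment, so that the color is a function of $v$. Identify each information set by the string of list positions that leads to it. The random orders are then independent fair bit flips indexed by these strings.

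The true values of $v$ and the $x_i$ along a string depend only on flips at points other than guess points. At a guess point, the list position of the right guess is a function of those flips, added modulo two to the point's own flip. The positions of the right guesses are therefore independent fair bits, and they are independent of all flips at other points.

Now remove the jackpot from the utility. The learner's choices are then independent of the flips that determine the $x_i$. So each of its $n$ hands, and one further hand played by its output, has $x_1=\cdots=x_r=0$ with probability $B^{-r}$. The real run agrees with this run until that first happens. The output thus earns at most $(n+1)B^{-r}+\varepsilon/2\le\varepsilon$.

*Part 2.* Call a variable **mixed** if, when it is named, each color has probability at least $1/(3m)$.

Suppose no variable is mixed, and give each variable its more likely color. A variable occurs in at most $m$ clauses. So in any given clause, the defender contradicts the value of a given variable with probability less than $1/3$. With positive probability he agrees with the assignment on the whole clause. Hence the assignment satisfies every clause.

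It remains to show that a mixed variable forces $G_{k,r}(\sigma)\ge1-\varepsilon$. The learner keeps a partial path for each $v$, initially empty. In round $i$ it plays $k/r$ independent hands. Each hand chooses $v$ uniformly, follows the path stored for $v$, and continues uniformly.

Call a guess point **noisy** if each of its two guesses has been shown to be the right one in some hand. Consider any $v$ whose path has $i-1$ blocks. If all $B$ next guess points were visited and exactly one is not noisy, the learner extends the path through that point, with either guess. The point with $x_i=0$ is never noisy, so every extension is correct. At the end, the learner outputs a completed path if it has one, and $\rho$ otherwise.

Let $v$ name a mixed variable, and suppose its path has $i-1$ blocks. A hand of round $i$ reaches a given next guess point with a given color with probability at least $1/(3mVB)$. So all $2B$ combinations occur except with probability $\varepsilon/(2r)$, and when they do the path is extended. The learner thus completes a path with probability at least $1-\varepsilon/2$. It earns at least $(1-\varepsilon/2)^2\ge1-\varepsilon$. □

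Unless $\mathrm P=\mathrm{NP}$, part 1 of Theorem 6 therefore fails with $\kappa^{r-\delta}$ in place of $n(k,r)$. For fixed $\varepsilon<1/3$, the best exponent achievable in polynomial time lies between $r$ and $r+O(\sqrt r\log r)$. The same instances have $n/k\ge n^{1-1/(r-\delta)}$. Taking $r$ large and $\delta$ small thus also rules out the budget $kW^{1-\delta'}$, for every fixed $\delta'>0$.

Theorem 5 is tight without any complexity assumption. Remove the formula from the game and let the defender choose the color directly. Each pure choice holds every $n$-hand learner to $\varepsilon$, while their even mixture concedes $1-\varepsilon$ to a $(k,r)$-learner. So no convex function lies between $G_{k,r}$ and $G_{n,\infty}+\varepsilon$. Every strategy in this game has exploitability at most $\varepsilon/2$, so exploitability sees almost none of the difference.

## Conclusion

Up to a change of budget, the difficulty of exploiting a strategy is a convex quantity. It is governed by how much an opponent can change her default play and how strongly she can favor any one line. This links Monte Carlo opponents to pretty-good responses, gives a single family of learners for evaluation, and reduces optimization to linear programming. The leading exponents in the change of budget cannot be improved.

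The results have limits. Apart from Theorem 3, which makes no claim of computational efficiency, they concern tabular learners. The overheads are too large to predict behavior in a game as small as Leduc Hold'em. Our guarantee for CFR-UCT concerns its iterates and compares them with $G^*$; it does not show that its average strategy is optimal against UCT itself. The exact exponent for small $r$, and its dependence on $\varepsilon$, remain open.
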